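# The Price of Decentralizing Off-Chain Payment Networks with Symmetric Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payment channels become cheaper per payment when traffic is pooled. Sali and Zohar proved that a single hub costs at most twice as much as an optimal network, and raised the concern that hubs will therefore outcompete decentralized networks. We determine how much centralization such a guarantee requires. We work in their model: demands are symmetric, routes are fixed, and a channel costs the cube root of its rate. We require that none of the $n$ participants transmits more than $h$ times as many payments as it originates. When $h/\ln n\to\infty$ and $n/h\to\infty$, we prove that this raises the optimal cost by a worst-case factor of

$$1+(\kappa+o(1))\,\frac{\ln(n/h)}{h^{2/3}},\qquad \kappa=\frac{7^{2/3}}{2\ln 6}\approx1.021 .$$

The lower bound holds for every topology, and the matching construction works for every symmetric demand matrix. In particular, $h\sim(\kappa\ln n)^{3/2}$ is necessary and sufficient to retain the factor 2, whereas a hub can need $h=n-1$. For integers $h=O(\log n)$, we show that the worst-case factor is $\Theta(h^{1/3}n^{2/(3h)})$.

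## 1 Introduction

Off-chain networks such as Lightning let users pay one another along paths of bilateral channels. A channel ties up liquidity, and it needs a blockchain record whenever one side runs out of funds. Payments in opposite directions cancel, so the cost of a balanced channel grows only as the cube root of its traffic. This economy of scale favors concentration.

Sali and Zohar [10] made the point quantitative. They showed that a hub is a 2-approximation to the cheapest network, that this factor is tight, and that the Gomory–Hu tree is the cheapest spanning tree. They read the first result as a warning that decentralized networks may be unable to compete. Both of their constructions can be extremely centralized: under uniform demands, every spanning tree has a node that handles at least half of all payments.

We ask how far the centralization in their result can be reduced. Call a network *$h$-decentralized* if every node forwards at most $h-1$ payments for each payment that it originates. In such a network, a coalition that originates a fraction $s$ of the payments forwards at most a fraction $(h-1)s$ of them. The *price of decentralization* $\rho(n,h)$ is the worst ratio, over symmetric demands on $n$ nodes, between the cheapest $h$-decentralized network and the cheapest network of any kind.

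**Our Contributions:** All results concern the symmetric, fixed-route model of [10].

- We prove that under uniform demands, every $h$-decentralized network costs at least $1+(\kappa-o(1))\ln(n/h)/h^{2/3}$ times the optimum, provided that $h\to\infty$ and $n/h\to\infty$ (Theorem 1).
- We match this bound, including the constant, for all symmetric demands, provided that also $h/\ln n\to\infty$ (Theorem 2).
- It follows that for fixed $\epsilon>0$, the budget needed to guarantee a factor $1+\epsilon$ is $h=(1+o(1))(\kappa\ln n/\epsilon)^{3/2}$ (Corollary 2).
- For integers $h=O(\log n)$, we determine $\rho(n,h)$ up to a constant factor (Theorem 3). Every constant budget has a polynomial price.

### 1.1 Hubs and Backbones

A rough calculation explains the constant. Suppose that every node pays at total rate 1, to uniformly random recipients. A hub then costs about $n$. Replace the hub by a $D$-regular backbone whose nodes each transmit at rate $h$, and attach all other nodes as leaves. A payment makes about $\log_{D-1}(n/h)$ backbone hops, and each backbone channel has rate about $h/D$. The backbone therefore costs about

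$$n\cdot\frac{D^{2/3}}{2\ln(D-1)}\cdot\frac{\ln(n/h)}{h^{2/3}} .$$

Over the integers, this is smallest at $D=7$.

A lower bound must also exclude irregular backbones and unequal rates. It must further show that the cost of the backbone comes on top of the full cost of a hub. An upper bound must handle nodes of very different sizes, and optimal networks that look nothing like a hub.

### 1.2 Related work

The lifetime of a balanced channel was analyzed by Brânzei, Segal-Halevi and Zohar [3]. The cube-root cost appears in [10] and in the work of Guasoni, Huberman and Shikhelman [6]. The latter authors also study topologies [7]. They give local cost-reducing moves, bounds on the minimum cost, and conditions under which a hub is optimal. We know of no earlier bound on the cost of limiting each node's traffic in this model.

The closest graph-theoretic notion is the forwarding index of Chung, Coffman, Reiman and Simon [4], which is the least possible maximum node load of an all-to-all routing. Giroire, Pérennes and Tahiri [5] study how its edge version trades off against the number of edges. These papers treat uniform demands and constrain degrees or edge counts. Here the demands are arbitrary and the cost of an edge depends on its load.

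Avin, Mondal and Schmid [2] design bounded-degree networks for given demands, with expected path length as the objective. They prove an entropy lower bound and use other nodes to relieve nodes of high degree. Both ideas reappear below. The use of non-backtracking walks to obtain the base $D-1$ in irregular graphs goes back to Alon, Hoory and Linial [1]. Our constructions use the generalized de Bruijn graphs of Imase and Itoh [8] and a mixing theorem of Lubetzky and Sly [9].

## 2 The Model

Let $V$ be a set of $n\ge2$ nodes. A *demand matrix* $(\lambda_{uv})$ is symmetric, nonnegative and not identically zero, with zero diagonal. Node $u$ pays node $v$ one coin at Poisson rate $\lambda_{uv}$. The *volume* of $v$ is $d_v=\sum_u\lambda_{uv}$.

**Definition 1 (Network).** A network assigns to each unordered pair with positive demand a simple path in the complete graph on $V$. This *route* is used in both directions. The *rate* $r_e$ of an edge $e$ is the total demand of the pairs routed through it. The edges of positive rate are the *channels*.

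**The Cost of a Network.** Let $\alpha$ be the interest rate and $\phi$ the record fee. In [10], a channel of rate $r$ and liquidity $\omega$ costs $\alpha\omega+8\phi r/\omega^2$ per second. The minimum over real $\omega>0$ is $3(2\phi\alpha^2r)^{1/3}$. We drop the common factor and define the cost of a network $G$ to be

$$C(G)=\sum_e r_e^{1/3}.$$

**Definition 2 (Decentralization).** The *throughput* of $v$ is $t_v=\sum_{e\ni v}r_e$. It is the rate at which $v$ transmits payments, whether its own or forwarded ones. For real $h\ge1$, a network is *$h$-decentralized* if $t_v\le hd_v$ for all $v$. Let $\mathrm{OPT}_h$ be the least cost of such a network, and let $\mathrm{OPT}$ be the least cost of any network. We define

$$\rho(n,h)=\sup_\lambda\ \mathrm{OPT}_h/\mathrm{OPT}.$$

Direct routing is 1-decentralized, so $\mathrm{OPT}_h$ is always defined. We will use three elementary facts.

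- **(F1)** The cube root is subadditive, so merging parallel channels does not increase the cost. Shortening a walk to a simple path increases no rate. We may therefore build routes as walks and bound their parts separately.
- **(F2)** By concavity, $k$ channels of total rate $R$ cost at most $k^{2/3}R^{1/3}$.
- **(F3)** Every network satisfies $\sum_v d_v^{1/3}\le\sum_v t_v^{1/3}\le2C(G)$. This is the hub bound of [10].

Throughout, we write

$$L=\ln(n/h),\qquad \Delta=L/h^{2/3},\qquad \gamma=\frac{\ln6}{7^{2/3}}=\frac1{2\kappa}.$$

We set $x^+=\max(x,0)$ and $\ln^+x=\ln\max(x,1)$. Asymptotic statements refer to a sequence of pairs $(n,h)$. Their error terms never depend on the demand matrix.

## 3 A Lower Bound for Every Topology

In this section the demand is *uniform*: $\lambda_{uv}=1/(n-1)$ for $u\ne v$. Every volume is 1, and a hub costs $n-1$.

Let $P$ be the route of a uniformly random ordered pair of distinct nodes. It crosses a channel $e$ in each direction with probability $r_e/n$. The proofs in this section remain valid if each pair may split its demand among several routes in fixed proportions.

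### 3.1 The Cost of a Hub Is Unavoidable

We first show that a network pays the full cost of a hub even if the cost of each channel is capped at 1.

**Lemma 1.** *Every network for the uniform demand satisfies $\sum_e\min(1,r_e^{1/3})\ge n-1$. In particular, $\mathrm{OPT}=n-1$.*

*Proof.* Let $K_1,\dots,K_m$ be the components of the graph on $V$ formed by the channels of rate at least 1, and let $k_i=|K_i|$. These channels contribute at least $n-m$. Let $F$ be the set of channels between different components. They have rates below 1, and it suffices to show that they cost at least $m-1$.

Give a pair $u\in K_i$, $v\in K_j$ with $i\ne j$ the weight $1/k_i+1/k_j\le2$. The sum of demand times weight over these pairs is

$$\frac1{n-1}\sum_{i<j}(k_i+k_j)=\frac{n(m-1)}{n-1}.$$

The number of $F$-channels on the route of such a pair is at least its weight, with one exception. The route may contain exactly one $F$-channel $e$ while one of the two components, say $K_i$, is a singleton. The shortfall is then $1/k_j$, and we charge demand times shortfall to $e$.

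In that case $e$ joins $K_i$ to $K_j$, so it determines these components. The routes charged to $e$ thus have total demand at most $\min(r_e,k_j/(n-1))$, and its charge is at most $\min(r_e,1/(n-1))$. Hence

$$\sum_{e\in F}f(r_e)\ge m-1,\qquad\text{where } f(r)=\frac{n-1}{n}\Big(r+\min\Big(r,\frac1{n-1}\Big)\Big).$$

The function $f$ is linear between the points $0$, $1/(n-1)$ and $1$, where its values are $0$, $2/n$ and $1$. Since $8(n-1)\le n^3$, we have $f(r)\le r^{1/3}$ at these points. By concavity of the cube root, the same holds on all of $[0,1]$. ∎

### 3.2 Routing Choices per Unit of Cost

A route must identify its destination. We use the following standard form of the entropy bound.

**Lemma 2.** *Let $q$ be a nonnegative function on walks whose sum over the walks from any fixed node is at most 1. Then $\mathbb E\ln(1/q(P))\ge\ln(n-1)$.*

*Proof.* Given the source, each path has probability at most $1/(n-1)$ of being $P$. So $\mathbb E\,q(P)\le1/(n-1)$, and Jensen's inequality gives the claim. ∎

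The next inequality bounds the information that one node can supply per unit of cost. Seven equal numbers attain equality.

**Lemma 3.** *If $x_1,x_2,\dots$ are finitely many positive numbers with sum 1, then*

$$\sum_i x_i\ln^+\!\Big(\frac1{x_i}-1\Big)\le\gamma\sum_i x_i^{1/3}.$$

*Proof.* Put $u_i=7x_i$ and $\Psi(u)=u\ln^+(7/u-1)-u^{1/3}\ln6$. We must show that $\sum_i\Psi(u_i)\le0$ whenever $\sum_i u_i=7$. The function $\Psi$ is positive just above 1, so a termwise bound does not suffice.

We have $\Psi(1)=0$ and $a:=\Psi'(1)=\frac23\ln6-\frac76\in(0,0.028)$. On $I=[3/4,5/4]$,

$$u\Psi''(u)=-\frac{49}{(7-u)^2}+\frac29u^{-2/3}\ln6\le-1.25+0.5 .$$

So $\Psi''\le-0.6$ on $I$, and

$$\Psi(u)\le a(u-1)-0.3(u-1)^2\qquad(u\in I).\tag{1}$$

On $(0,7/2)$, the derivative of $\Psi(u)/u$ has the sign of $\frac23u^{-2/3}\ln6-\frac7{7-u}$, which is a decreasing function. So $\Psi(u)/u$ is unimodal there. It vanishes at 1, and by (1) it is at most $-0.0094$ at both ends of $I$. On $[7/2,7]$ it equals $-u^{-2/3}\ln6<-0.4$. Therefore

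$$\Psi(u)\le-0.0094\,u\qquad(u\in(0,7]\setminus I).\tag{2}$$

Suppose that $k$ of the $u_i$ lie in $I$. Let $s$ be the sum of $u_i-1$ over these, and let $y$ be the sum of the other $u_i$. Then $s+y=7-k$.

If $k\ge7$, then $s\le0$, and (1) and (2) finish the proof. If $k\le6$, then $y\ge1-s$, and Cauchy–Schwarz gives

$$\sum_i\Psi(u_i)\le as-0.05s^2-0.0094\,y .$$

For $s\ge0.56$, this is at most 0. For $s<0.56$, we have $y>0.44$, and it is at most $5a^2-0.0094\cdot0.44<0.00392-0.00413<0$. ∎

### 3.3 The Lower Bound

**Theorem 1.** *Suppose that $h\to\infty$ and $n/h\to\infty$. Every $h$-decentralized network $G$ for the uniform demand satisfies*

$$C(G)\ge\big(1+(\kappa-o(1))\Delta\big)\,\mathrm{OPT}.$$

*Proof.* Let $\mathcal E=C(G)-(n-1)$. Since $\kappa<2$, we may assume that $\mathcal E\le2n\Delta$. Then $(\mathcal E/n)\ln h=o(L)$.

Fix $\delta\in(0,1/4)$ and put $B=\delta^{-3}$. Call a channel *heavy* if its rate exceeds $B$, and *light* otherwise. By Lemma 1, $\sum_e(r_e^{1/3}-1)^+\le\mathcal E$. So there are at most $\mathcal E$ heavy channels, and

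$$H:=\sum_{e\text{ heavy}}r_e^{1/3}\le\frac{\mathcal E}{1-\delta},\qquad \sum_{e\text{ light}}r_e\le n+3B\mathcal E.\tag{3}$$

The second bound uses $r\le r^{1/3}+2B(r^{1/3}-1)^+$ for $r\le B$.

Let $s_v$ be the total rate of the heavy channels at $v$. Consider a random walk that acts as follows at a node $v$.

- It stops with probability $\delta$.
- It crosses a light channel $e$ with probability $\delta r_e/t_v$.
- If it arrived along a heavy channel $f$, it crosses a heavy channel $e\ne f$ with probability $(1-2\delta)r_e/(s_v-r_f)$. Otherwise it crosses a heavy channel $e$ with probability $(1-2\delta)r_e/s_v$.

These probabilities sum to at most 1, and the remainder is discarded. Let $q(W)$ be the probability that the walk, started at the first node of $W$, follows $W$ and then stops. We bound $\mathbb E\ln(1/q(P))$ from above.

*Light hops and stopping.* A light hop from $v$ along $e$ contributes $\ln(1/\delta)+\ln(1/r_e)+\ln t_v$. By (3), the expected number of light hops of $P$ is at most $2+6B\mathcal E/n$. Since $r\ln(1/r)\le\frac32r^{1/3}$, the terms $\ln(1/r_e)$ have expected sum at most $3C(G)/n$.

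For the first hop, (F3) and $0\le\ln t_v\le3t_v^{1/3}$ show that the term $\ln t_v$ has expectation at most $6C(G)/n$. The first hop is light unless the source meets a heavy channel, which has probability at most $2\mathcal E/n$. So the expected number of later light hops is at most $1+(6B+2)\mathcal E/n$, and each of them has $\ln t_v\le\ln h$.

Light hops and stopping therefore contribute at most

$$\ln h+O_\delta\big(1+(\mathcal E/n)\ln h\big)=\ln h+o(L).\tag{4}$$

*Heavy hops.* Every rate is at most $h$, so the expected number of heavy hops is at most $2h^{2/3}H/n$. As $\ln\frac1{1-2\delta}\le4\delta$, the factors $1-2\delta$ contribute at most $8\delta h^{2/3}H/n$.

Two kinds of terms remain. A heavy hop out of $v$ along $e$ contributes $\ln(s_v/r_e)$. A heavy hop into $v$ along $f$ contributes $\ln(1-r_f/s_v)$ if the next hop is also heavy. This last term is at most $-\chi(r_f/s_v)$, where $\chi(x)=-\ln\max(1-x,\frac12)\in[0,\ln2]$.

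The number of heavy hops that are not followed by a heavy hop is at most one more than the number of light hops. So we may assign the term $-\chi$ to every heavy hop, at an expected error of $o(L)$. Since $\ln(1/x)-\chi(x)\le\ln^+(1/x-1)$, the two kinds of terms contribute at most $o(L)$ plus

$$\frac1n\sum_v\ \sum_{\substack{e\ni v\\ e\text{ heavy}}}r_e\ln^+\!\Big(\frac{s_v}{r_e}-1\Big)\le\frac\gamma n\sum_v s_v^{2/3}\sum_{\substack{e\ni v\\ e\text{ heavy}}}r_e^{1/3}\le\frac{2\gamma h^{2/3}H}{n}.\tag{5}$$

Here we applied Lemma 3 to the numbers $r_e/s_v$, and then used $s_v\le h$.

Combining Lemma 2 with (3), (4) and (5) gives

$$\ln(n-1)\le\ln h+o(L)+\frac{2\gamma+8\delta}{1-\delta}\cdot\frac{h^{2/3}\mathcal E}{n}.$$

Since $\delta$ is arbitrary, $\mathcal E\ge(\kappa-o(1))n\Delta$. ∎

## 4 Backbones of Degree Seven Match the Lower Bound

The construction has two steps. We first move the excess traffic of an optimal network to one imaginary hub. We then let ordinary nodes simulate that hub.

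### 4.1 Collecting the Excess Traffic

**Lemma 4.** *Add to $V$ a node $*$ with no demand. For every demand matrix on $V$ and every $b\ge1$, there is a network on $V\cup\{*\}$ of cost at most $(1+2/b)\mathrm{OPT}$ in which $t_v\le bd_v$ and $r_{v*}\le d_v$ for all $v\in V$.*

*Proof.* To *demote $v$ to $w$*, replace $v$ by $w$ in every route. Then extend each route that ended at $v$ by the edge $wv$, and shorten all walks to paths.

This merges each channel $vx$ with $x\ne w$ into $wx$. It leaves $v$ with only the edge $vw$, at rate $d_v$. So the cost rises by at most $d_v^{1/3}-r_{vw}^{1/3}$, where $r_{vw}$ is the old rate. No throughput rises except that of $w$.

Start with an optimal network on $V$. No demotion can lower its cost, so $r_e\le d_v$ whenever $e\ni v$. Let $A=\{v:t_v>bd_v\}$. Every $v\in A$ has $d_v>0$ and

$$\sum_{e\ni v}r_e^{1/3}\ge t_vd_v^{-2/3}\ge b\,d_v^{1/3}.$$

Demoting all of $A$ to $*$ therefore adds at most $\sum_{v\in A}d_v^{1/3}\le2\,\mathrm{OPT}/b$ to the cost. Afterwards $t_v\le bd_v$ for all $v\in V$.

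Finally, while some $v$ has $r_{v*}>d_v$, demote it to $*$. This lowers the cost and preserves the throughput bounds. A demoted node keeps its single edge of rate $d_v$, so the process ends. ∎

### 4.2 Routing on a Backbone

We route on an auxiliary graph, and let real nodes, called *hosts*, play the roles of its vertices. A busy vertex may need several hosts. The next lemma keeps the number of channels small when this happens.

**Lemma 5.** *Fix a linear order on a family of paths. Suppose that each vertex $z$ has hosts numbered $1,\dots,\tau_z$, and that paths are assigned to these hosts monotonically in that order. Then the paths hosted at both ends of an edge $xy$, if there are any, use at most $\tau_x+\tau_y-1$ different pairs of hosts there.*

*Proof.* Along the order, neither host number decreases. Their sum lies between 2 and $\tau_x+\tau_y$, and it increases whenever the pair changes. ∎

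The *non-backtracking walk* on a regular graph is the Markov chain on directed edges that moves from $(x,y)$ to a uniformly random edge $(y,z)$ with $z\ne x$. Its stationary distribution is uniform. We use the following part of a theorem of Lubetzky and Sly.

**Theorem (from [9]).** *Fix $D\ge3$ and $\epsilon\in(0,1)$. There is a constant $c_0$ such that, with probability tending to 1 as $M\to\infty$ with $DM$ even, a random $D$-regular graph on $M$ vertices has the following property. From every starting edge, the non-backtracking walk is within total variation distance $\epsilon$ of uniform at all times $t\ge\log_{D-1}M+c_0$.*

**Lemma 6.** *For every $\delta\in(0,1/2)$ there is an $M_0$ with the following property. Let $M\ge M_0$ be even, and let $\ell\ge(1+\delta)\log_6M$ be an integer. Then there is a 7-regular graph on $M$ vertices with a random $x$–$y$ path $P(x,y)$ for every two vertices $x,y$, possibly equal, such that:*

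1. *every path has at most $2\ell$ vertices;*
2. *for independent uniform $x$ and $y$, the probabilities $\beta(z)=\Pr[z\in P(x,y)]$ satisfy $\sum_z(\beta(z)-\ell/M)^+\le2\delta^2\ell$.*

*Proof.* Take a graph from the theorem, with $D=7$ and $\epsilon=\delta^2$. Run the walk for $\ell-2$ steps from a uniform directed edge. The resulting walk $W$ has $\ell$ vertices, each uniformly distributed.

For large $M$, the last vertex of $W$ is within distance $\delta^2$ of uniform, even given its first vertex. In particular, more than half of the graph lies within $\ell-1$ hops of any vertex. So the diameter is at most $2\ell-2$.

Couple $W$ with a uniform pair $(x,y)$ so that its ends are $x$ and $y$ with probability at least $1-\delta^2$. On this event, shorten $W$ to a path. Otherwise take a shortest $x$–$y$ path. Let $P(x,y)$ have the law of the resulting path given $(x,y)$. The first case contributes at most $\ell/M$ to each $\beta(z)$. The second contributes at most $2\delta^2\ell$ to their sum. ∎

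### 4.3 Simulating a Hub

**Lemma 7.** *Suppose that $h/\ln n\to\infty$ and $n/h\to\infty$. Let $\mu$ be a demand matrix on $n$ nodes with volumes $p_v$, and put $S=\sum_vp_v^{1/3}$. Then $\mu$ has an $h$-decentralized network of cost at most $(1+(\kappa+o(1))\Delta)S$.*

*Proof.* Fix $\delta\in(0,1/2)$, take $M_0$ from Lemma 6, and set

$$g=\lceil h/L^{1/4}\rceil,\qquad m=\lceil n/g\rceil,\qquad \ell=\lceil(1+2\delta)L/\ln6\rceil .$$

Then $g\to\infty$, $g=o(h)$, $\ell=o(h)$ and $\ln m=(1+o(1))L$. All estimates below are for sufficiently late terms of the sequence $(n,h)$.

*Step 1: groups.* Sort the nodes by decreasing volume and cut the list into $m$ groups of $g$ nodes, the last possibly smaller. The first node of group $i$ is its *leader*, and $a_i$ denotes the leader's volume. Every member of group $i-1$ has volume at least $a_i$, so

$$\sum_{i\ge2}a_i^{1/3}\le S/g.\tag{6}$$

Every non-leader sends its own payments through a channel to its leader. These channels cost at most $S$, and they serve all demand inside groups.

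It remains to carry the total demand $\nu_{ij}$ between groups $i$ and $j$ from one leader to the other. Note that $\sum_{j\ne i}\nu_{ij}\le ga_i$. We carry each $\nu_{1j}$ on a direct channel. By (6), these channels cost at most $S/g^{2/3}=o(\Delta S)$.

*Step 2: levels.* For $k\ge0$, *level $k$* consists of the pairs of groups $i<j$ with $2^k<i\le2^{k+1}$. Let $T_k$ be their total demand. We ignore levels with $T_k=0$, which leaves $J=O(L)$ levels.

Put $w_k=a_{2^k+1}$. Every node in a pair of level $k$ has volume at most $w_k$. Hence $T_k\le2^kgw_k$, and

$$\sum_k2T_kw_k^{-2/3}\le\sum_{\{u,v\}:\,\mu_{uv}>0}\mu_{uv}\big(p_u^{-2/3}+p_v^{-2/3}\big)=S.\tag{7}$$

The hosts of level $k$ will come from the groups $i$ with $2^{k-1}<i\le2^k$. These pools are disjoint for different $k$. The pool of level $k$ has at least $2^{k-1}g$ nodes, each of volume at least $w_k$.

*Step 3: the backbone of one level.* Fix $k$, and write $T=T_k$, $w=w_k$ and $c=(1-\delta)hw/2$. Let $M$ be the least even integer such that

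$$M\ge M_0\qquad\text{and}\qquad T\ell/M\le(1-\delta)c.$$

Then $M\le8\cdot2^kg\ell/h+M_0+2$. It follows that $M\le m\ell$, so Lemma 6 applies. It also follows that $M=o(2^kg)$.

Give each group $i>2^k$ an independent uniform vertex $\sigma(i)$ of the graph of Lemma 6. For each pair $i<j$ of the level, independently sample a path $P_{ij}$ from $P(\sigma(i),\sigma(j))$. Put

$$X_z=\sum_{i<j\text{ in level }k}\nu_{ij}\,\mathbf 1[z\in P_{ij}],\qquad \tau_z=1+\lfloor X_z/c\rfloor .$$

Vertex $z$ receives $\tau_z$ hosts. Order the pairs once and for all. At $z$, assign a pair to host number $1+\lfloor Y/c\rfloor$, where $Y$ is the total demand of the earlier pairs through $z$. Each host carries demand at most $c+gw$. The demand $\nu_{ij}$ travels from leader $i$, through its hosts along $P_{ij}$, to leader $j$.

*Step 4: few vertices need a second host.* We have $\mathbb EX_z=T\beta(z)$. The paths of disjoint pairs of groups are independent. The pairs that meet a given pair have total demand at most $2gw$, and each covariance of two indicators is at most $\beta(z)$. So $\operatorname{Var}X_z\le2gwT\beta(z)$. Moreover,

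$$\delta c\,(\tau_z-1)\le\big(X_z-(1-\delta)c\big)^+\le|X_z-\mathbb EX_z|+T\big(\beta(z)-\ell/M\big)^+ .$$

We sum over $z$ and use Cauchy–Schwarz, together with $\sum_z\beta(z)\le2\ell$ and $T\ell\le Mc$. Since $gw/c\to0$, we obtain

$$\mathbb E\sum_z(\tau_z-1)\le\frac{2M\sqrt{gwc}+2\delta^2Mc}{\delta c}\le3\delta M .$$

Let $D_{ik}$ be the demand of group $i$ in level $k$. By (F2), the *access channels* from its leader to the hosts of $\sigma(i)$ cost at most $\tau_{\sigma(i)}D_{ik}^{1/3}$. The paths of pairs that avoid $i$ are independent of $\sigma(i)$. Thus $\mathbb EX_{\sigma(i)}\le gw+2\ell T/M\le3c$, and $\mathbb E\tau_{\sigma(i)}\le4$.

By Markov's inequality, the two conditions

$$\sum_z(\tau_z-1)\le6\delta M,\qquad \text{access cost}\le12\sum_iD_{ik}^{1/3}\tag{8}$$

fail with probabilities at most $1/2$ and $1/3$. Fix an outcome that satisfies both. It needs at most $4M=o(2^kg)$ hosts, so we can take them to be distinct nodes of the pool.

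*Step 5: throughput.* A node $v$ has throughput $p_v$ as an endpoint, and at most $2gp_v$ as a leader. It serves as a host at most once, and then $w\le p_v$. That role adds at most $2(c+gw)\le((1-\delta)h+2g)p_v$. The total is at most $hp_v$, because $g=o(h)$.

*Step 6: cost.* By Lemma 5 and (8), the number of channels between hosts of one level is at most

$$\tfrac72M+7\sum_z(\tau_z-1)\le\tfrac72(1+12\delta)M .$$

Their total rate is at most $\sum_zX_z\le(1+6\delta)Mc$. By (F2) and the choice of $M$, they cost at most

$$(1+12\delta)M\,(7/2)^{2/3}c^{1/3}\le(1+O(\delta))\,T\ell\Big(\frac7{hw}\Big)^{2/3}+O_\delta\big((hw)^{1/3}\big).$$

Now sum over the levels. By (7), the first terms add up to at most $(1+O(\delta)+o(1))\kappa\Delta S$. By (6), the second terms add up to $O_\delta(h^{1/3}S/g)=o(\Delta S)$.

By (8), (F2) and (6), the access channels of all levels together cost at most

$$12J^{2/3}\sum_{i\ge2}(ga_i)^{1/3}\le12(J/g)^{2/3}S=O\big(L^{5/6}h^{-2/3}S\big)=o(\Delta S).$$

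Adding the channels of Step 1 and letting $\delta\to0$ proves the lemma. ∎

### 4.4 The Price of Decentralization

**Theorem 2.** *Suppose that $h/\ln n\to\infty$ and $n/h\to\infty$. Every symmetric demand matrix on $n$ nodes satisfies*

$$\mathrm{OPT}_h\le\big(1+(\kappa+o(1))\Delta\big)\,\mathrm{OPT}.$$

*Proof.* Apply Lemma 4 with $b=h^{2/3}$ to obtain a network $G$. Let $\mu_{uv}$ be the total demand of its routes that contain the segment $u,*,v$. If $\mu=0$, we are done. Otherwise the volumes of $\mu$ are $p_v=r_{v*}\le d_v$, and the channels at $*$ cost exactly $S=\sum_vp_v^{1/3}$.

Apply Lemma 7 to $\mu$ with budget $h-b=(1-o(1))h$. Replace each segment $u,*,v$ by the resulting route from $u$ to $v$. The node $*$ is now unused, and each $v\in V$ has throughput at most $bd_v+(h-b)p_v\le hd_v$. By (F1), the cost is at most

$$C(G)+(\kappa+o(1))\Delta S\le(1+2/b)\big(1+(\kappa+o(1))\Delta\big)\,\mathrm{OPT}.$$

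The term $2/b$ is both $o(1)$ and $o(\Delta)$, which gives the claim. ∎

Theorems 1 and 2 combine to give our main result.

**Corollary 1.** *If $h/\ln n\to\infty$ and $n/h\to\infty$, then*

$$\rho(n,h)=1+\Big(\frac{7^{2/3}}{2\ln6}+o(1)\Big)\frac{\ln(n/h)}{h^{2/3}}.$$

**Corollary 2.** *For every fixed $\epsilon>0$, as $n\to\infty$,*

$$\inf\{h:\rho(n,h)\le1+\epsilon\}=(1+o(1))\,(\kappa\ln n/\epsilon)^{3/2}.$$

*Proof.* For fixed $x>0$ and $h=(x\ln n)^{3/2}$, Corollary 1 gives $\rho(n,h)\to1+\kappa/x$. The function $\rho$ is nonincreasing in $h$. ∎

Taking $\epsilon=1$, the factor 2 of a hub can be guaranteed with $h\sim\kappa^{3/2}(\ln n)^{3/2}$, where $\kappa^{3/2}\approx1.03$. No smaller leading constant suffices.

## 5 Small Forwarding Budgets

For small $h$, the budget appears in an exponent, so we cannot afford to waste a constant fraction of it. The next construction meets the budget exactly.

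**Lemma 8.** *Let $h\ge1$ be an integer. Every demand matrix on $N$ nodes, with total demand $T$ over unordered pairs, has an $h$-decentralized network of cost at most $(20N^{1+1/h})^{2/3}(hT)^{1/3}$.*

*Proof.* Identify the nodes with $\mathbb Z_N$ and put $b=\lceil N^{1/h}\rceil$. As in [8], join $x$ to $bx+j$ for $0\le j<b$. This graph has at most $bN$ edges and maximum degree at most $2b$. Its diameter is at most $h$, since $h$ steps from $x$ reach $b^hx+j$ for every $0\le j<b^h$.

Order the pairs of positive demand and choose a shortest path for each. For every pair and every inner vertex $z$ of its path, create an *item* whose length is the demand of the pair. Lay the items end to end, sorted first by $z$ and then by pair. They fit into $[0,(h-1)T]$.

Partition this segment into intervals, giving each node $v$ one interval of length $(h-1)d_v/2$. At most $N-1$ items have an interval boundary in their interior. Route the pairs of those items on direct channels.

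For every other pair, replace each inner vertex of its path by the owner of the interval that contains the corresponding item. Node $v$ then hosts demand at most $(h-1)d_v/2$, so $t_v\le hd_v$.

Let $\tau_z$ be the number of hosts of $z$. Two partitions of a segment into at most $N$ intervals each have a common refinement with fewer than $2N$ parts. So $\sum_z\tau_z\le2N$.

An edge $xy$ can give rise to the channel $xy$ itself, and to at most $\tau_x+\tau_y$ channels between an endpoint and a host. By Lemma 5, it gives rise to at most $\tau_x+\tau_y$ channels between hosts. Including the direct channels, the total number is at most

$$N+bN+4b\sum_z\tau_z\le10bN\le20N^{1+1/h}.$$

All routes have at most $h$ hops, so the total rate is at most $hT$. Now apply (F2). ∎

**Theorem 3.** *For all $n\ge2$ and all integers $h\ge1$,*

$$\frac12h^{1/3}\Big(\Big(\frac n{6h}\Big)^{2/(3h)}-1\Big)\le\rho(n,h)\le47\,h^{1/3}n^{2/(3h)}.$$

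*In particular, for every fixed $K$, we have $\rho(n,h)=\Theta(h^{1/3}n^{2/(3h)})$ uniformly over integers $1\le h\le K\ln n$.*

*Proof.* For the upper bound, sort the nodes so that $d_1\ge\dots\ge d_n$. For each $k$ with $2^k<n$, form a separate demand matrix from the pairs $i<j$ with $2^k<j\le2^{k+1}$. It involves at most $\min(n,2^{k+1})$ nodes, and its total demand is at most $2^kd_{2^k}$.

Apply Lemma 8 to each nonzero matrix and take the union of the networks. Both volumes and throughputs add, so the union is $h$-decentralized. By (F3), its cost is at most

$$40^{2/3}h^{1/3}n^{2/(3h)}\sum_k2^kd_{2^k}^{1/3}\le2\cdot40^{2/3}h^{1/3}n^{2/(3h)}\sum_vd_v^{1/3}\le47\,h^{1/3}n^{2/(3h)}\,\mathrm{OPT}.$$

For the lower bound, let $G$ be an $h$-decentralized network for the uniform demand. For a walk $W$ with at least one hop, put $q(W)=\frac1h\prod_{e\in W}\frac{r_e}{h+1}$. The sum of $q$ over the walks from a fixed node is at most $\frac1h\sum_{j\ge1}(\frac h{h+1})^j=1$.

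The random route $P$ has $\frac2n\sum_er_e\le h$ hops in expectation. Lemma 2 therefore gives

$$\frac2n\sum_er_e\ln\frac h{r_e}\ge\ln(n-1)-\ln h-h\ln\Big(1+\frac1h\Big)\ge\ln\frac n{6h}.$$

Put $y_e=\frac23\ln(h/r_e)$ and $\theta_e=2r_e/(nh)$, so that $\sum_e\theta_e\le1$. We apply Jensen's inequality with the remaining weight placed at $y=0$:

$$1+\frac{2C(G)}{nh^{1/3}}=1+\sum_e\theta_e\exp(y_e)\ge\exp\Big(\sum_e\theta_ey_e\Big)\ge\Big(\frac n{6h}\Big)^{2/(3h)}.$$

Since $\mathrm{OPT}=n-1$, the lower bound follows.

For the last claim, note that $(6h)^{1/h}\le6$. For $h\le K\ln n$ and large $n$, we also have $(n/(6h))^{2/(3h)}\ge\exp(1/(3K))$. So subtracting 1 loses only a constant factor. ∎

## 6 Discussion and Future Work

In the symmetric model, the cost advantage of a dominant intermediary is asymptotically negligible. A budget of $(\ln n)^2$, for example, suffices to serve any symmetric demand at $1+o(1)$ times the optimal cost. Some concentration is still needed, since every budget $o((\ln n)^{3/2})$ has an unbounded worst-case price.

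The results have limits. The error terms in Theorem 2 vanish slowly, so its constant is not a numerical prediction for networks of present size. The theorem starts from an optimal network, and we do not claim that one can be found efficiently. We also assume a central designer, and have not asked whether selfish participants would keep a backbone in place.

Two extensions seem natural. Under asymmetric demands, a channel with a net flow follows a square-root law [6], which may change the exponent $3/2$. Routes that react to channel balances fall outside our lower bound, and their price of decentralization remains open.

## References

[1] N. Alon, S. Hoory and N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics* 18, 2002.

[2] C. Avin, K. Mondal and S. Schmid. Demand-aware network designs of bounded degree. arXiv:1705.06024, 2017.

[3] S. Brânzei, E. Segal-Halevi and A. Zohar. How to charge Lightning: the economics of Bitcoin transaction channels. *Allerton Conference*, 2022. arXiv:1712.10222.

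[4] F. R. K. Chung, E. G. Coffman, M. I. Reiman and B. Simon. The forwarding index of communication networks. *IEEE Transactions on Information Theory* 33, 1987.

[5] F. Giroire, S. Pérennes and I. Tahiri. Graphs with optimal forwarding indices: what is the best throughput you can get with a given number of edges? Report hal-01172725, 2015.

[6] P. Guasoni, G. Huberman and C. Shikhelman. Lightning Network economics: channels. *Management Science*, doi:10.1287/mnsc.2022.01664.

[7] P. Guasoni, G. Huberman and C. Shikhelman. Lightning Network economics: topology. *Management Science* 71(7):5477–5490, 2025.

[8] M. Imase and M. Itoh. Design to minimize diameter on building-block network. *IEEE Transactions on Computers* C-30, 1981.

[9] E. Lubetzky and A. Sly. Cutoff phenomena for random walks on random regular graphs. *Duke Mathematical Journal* 153, 2010.

[10] Y. Sali and A. Zohar. Optimizing off-chain payment networks in cryptocurrencies. arXiv:2007.09410, 2020.
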